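\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{conjecture}[theorem]{Conjecture}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\Large\bf The Price of Truncation in the Dantzig Selector\\ Sparse Approximation Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Chen and Li showed that restricted isometry yields the truncated $(l_2,l_1)$--Dantzig selector sparse approximation property of order $k$ with noise constant $D=O(\sqrt N)$, where $N=k+|T^c|$ and $T^c$ is the set of unpenalized coordinates. We ask how small $D$ can be for an arbitrary $m\times n$ matrix with columns of length at most one. If $m\ge CN\log(en/N)$ and $2m\le n\le(km/N)^a$ for a fixed $a$, we prove that its optimal order is
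\[
\sqrt k+N\sqrt{\min\{k,\log(en/N)\}/m}.
\]
We also show that no matrix improves on the order $\sqrt N$ when $m=O(N\log(en/N))$, $n\ge2m$, and $k$ is at least a fixed power of $n/N$. For normalized linear maps on $n_1\times n_2$ matrices, with $n_1\le n_2$ and $CNn_2\le m\le n_1n_2/2$, the optimal order is $\sqrt k+N\sqrt{n_2/m}$. Finally, for large $N$ and $m\ge C\log n$, Gaussian matrices pay the full logarithm even when $k=1$. This confirms, for sup-norm estimation, a conjecture of Z.~Chen, J.~Li, Tian and Zhu.

\section{Introduction}\label{s1}

In sparse recovery one estimates a signal $x\in\R^n$ from
\begin{align}\label{model}
b=Ax+z,
\end{align}
where $A\in\R^{m\times n}$ is known and $z$ is noise. We consider noise of Dantzig selector type \cite{CT}, that is, $\|A^*z\|_\infty\le\varepsilon$. If a set $T^c$ of coordinates is believed to lie in the support, one may leave it unpenalized and solve
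\begin{align}\label{trunc}
\min_x\ \|x_T\|_1\quad\text{subject to}\quad\|A^*(b-Ax)\|_\infty\le\varepsilon.
\end{align}
Such truncated objectives underlie modified compressed sensing \cite{VL} and iterative support detection \cite{WY}.

To analyze (\ref{trunc}), Chen and Li \cite{CL} introduced a truncated form of Sun's sparse approximation property \cite{Sun}. In its main case it requires
\begin{align}\label{tsap}
\|x_K\|_2\le D\|A^*Ax\|_\infty+\beta k^{-1/2}\sigma_k(x_T)_1
\end{align}
for all $x$ and all $T$ of a given size. Here $K$ carries the $k$ largest entries of $x_T$, and $\sigma_k(\cdot)_q$ is the $l_q$ distance to the $k$-sparse vectors. Throughout the paper,
\[
N=k+|T^c|.
\]
Using the polytope lemma of Cai and Zhang \cite{CZ}, Chen and Li proved that for fixed $\lambda\ge4/3$ the condition $\delta_{\lambda N}<\sqrt{(\lambda-1)/\lambda}$ gives (\ref{tsap}) with $\beta<1$ and $D=O(\sqrt N)$ \cite[Theorem 3.5]{CL}.

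The left side of (\ref{tsap}) involves only $k$ coordinates, and the identity matrix has $D=\sqrt k$ however large $T^c$ is. So it is not clear that $|T^c|$ belongs in the constant. Since $D$ changes under scaling, we call $A$ \emph{normalized} if its columns $a_j$ satisfy $\|a_j\|_2\le1$.

\begin{question}\label{q1}
How small can $D$ be for a normalized $m\times n$ matrix? Can $\sqrt{k+|T^c|}$ be replaced by $\sqrt k$?
\end{question}

We prove that for $k\le N\le m\le n/2$, every normalized matrix and every $\beta$ obey
\begin{align}\label{intro}
D\ge c\Big(\sqrt k+N\sqrt{\Lambda/m}\Big),\qquad
\Lambda=\min\Big\{k,\ \log\frac{en}N,\ \log\frac{ekm}N\Big\}.
\end{align}
We also construct matrices of this order, with $\beta=1/2$, whenever $m\ge CN\log(en/N)$ and $2m\le n\le(km/N)^a$ for a fixed $a$. The last inequality asks that $k$ or the oversampling ratio $m/N$ be at least a small power of $n$. In this range the third term of $\Lambda$ can be dropped. The price of truncation then grows like $\sqrt k$ until $k$ reaches $\log(en/N)$, and stops growing there.

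The closest earlier lower bound that we know of concerns the sup-norm, which corresponds to $k=1$. Z.~Chen, J.~Li, Tian and Zhu \cite{CLTZ} studied the recovery of $N$-sparse signals with sup-norm error $O(\|A^*z\|_\infty)$ from matrices with independent Gaussian or subgaussian entries. They showed that order $N^2$ rows are necessary and order $N^2\log(n/N)$ rows are sufficient, and conjectured that the second bound is the true one. Theorem \ref{gauss} proves this for Gaussian matrices. Sup-norm upper bounds under incoherence go back to Lounici \cite{Lou}, and Juditsky and Nemirovski \cite{JN} showed that their verifiable condition for such bounds needs quadratically many rows. The main difficulty in (\ref{intro}) is to obtain the factor $\sqrt\Lambda$ for all matrices, since algebraic matrices avoid the logarithm when $k$ is bounded.

Chen and Li also defined the property for a linear map $\A:\R^{n_1\times n_2}\to\R^m$, with singular values in place of entries.

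\begin{question}\label{q2}
How small can $D$ be in the matrix case?
\end{question}

For normalized maps with $n_1\le n_2$ and $CNn_2\le m\le n_1n_2/2$, the answer is $\sqrt k+N\sqrt{n_2/m}$ up to absolute constants.

Section \ref{s2} contains the lower bounds, first for vectors and then for matrices. Section \ref{s3} gives the matching constructions and treats Gaussian matrices. Section \ref{s4} discusses what remains open. All spaces are real, $\log$ is the natural logarithm, and $c,C$ denote positive absolute constants that may change from line to line.

\section{Truncated Sparse Approximation Property and Lower Bounds}\label{s2}

\subsection{Vector Case}

We recall the definition from \cite{CL}, with the Euclidean norm on the left.

\begin{definition}\label{def}
Let $q>0$ and $1\le k\le t\le n$. A matrix $A$ has the $t$-truncated $(l_2,l_q)$--Dantzig selector sparse approximation property of order $k$ with constants $D,\beta$ if
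\[
\|x_K\|_2^q\le D\|A^*Ax\|_\infty^q+\beta k^{q/2-1}\sigma_k(x_T)_q^q
\]
whenever $x\in\R^n$, $|T|=t$, and $K\subset T$ carries $k$ entries of $x_T$ of largest magnitude.
\end{definition}

Write $G=A^*A$ and $N=k+n-t$. Let $\|x\|_{(k)}$ be the maximum of $\langle u,x\rangle$ over $k$-sparse unit vectors $u$, that is, the Euclidean norm of the $k$ largest entries of $x$. Let $L_{k,N}(A)$ be the least $L$ such that
\begin{align}\label{L}
\|x\|_{(k)}\le L\|Gx\|_\infty\quad\text{for all $N$-sparse }x,
\end{align}
with $L_{k,N}(A)=\infty$ if there is none.

\begin{proposition}\label{reform}
The property in Definition \ref{def} is equivalent to
\[
\|x\|_{(k)}^q\le D\|Gx\|_\infty^q+\beta k^{q/2-1}\sigma_N(x)_q^q\quad\text{for all }x.
\]
In particular, it implies $D^{1/q}\ge L_{k,N}(A)$, whatever $\beta$ is.
\end{proposition}

\begin{proof}
We always have $\|x_K\|_2\le\|x\|_{(k)}$ and $\sigma_k(x_T)_q\ge\sigma_N(x)_q$. Both are equalities if $T^c$ consists of the positions ranked $k+1,\dots,N$ by magnitude.
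\end{proof}

\begin{remark}\label{decoder}\rm
These constants measure actual recovery errors. If $x$ is $N$-sparse and $\|Gx\|_\infty\le\varepsilon$, then $b=0$ is consistent with both $x$ and $-x$. Hence every decoder, even one that is told the support, has worst-case error at least $L_{k,N}(A)\varepsilon$ in the norm $\|\cdot\|_{(k)}$.

Conversely, suppose that (\ref{tsap}) holds with $\beta=1/2$ and that $x_T$ is supported in a set $K\subset T$ of size $k$. The error $v$ of (\ref{trunc}) satisfies $\|Gv\|_\infty\le2\varepsilon$ and $\sigma_N(v)_1\le\|v_{T\setminus K}\|_1\le\|v_K\|_1\le\sqrt k\|v\|_{(k)}$. Therefore $\|v\|_{(k)}\le4D\varepsilon$.
\end{remark}

Our main lower bound is the following.

\begin{theorem}\label{lower}
Let $1\le k\le N\le m\le n/2$, and let $\Lambda$ be as in (\ref{intro}). Every normalized $m\times n$ matrix satisfies
\[
L_{k,N}(A)\ge c\Big(\sqrt k+N\sqrt{\Lambda/m}\Big).
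\]
Consequently, the same bound holds for $D^{1/q}$ in Definition \ref{def}, for all $q$ and $\beta$.
\end{theorem}

The assumption $N\le m$ loses nothing, since $L_{k,N}(A)=\infty$ when $m<N\le n$. We need three lemmas. The first is the standard energy estimate for matching pursuit \cite{MZ}. We call the vectors $\pm e_j$ \emph{atoms}.

\begin{lemma}\label{greedy}
Let $A$ be normalized, $y\in\R^m$, and $h\ge1$ an integer. There is an $h$-sparse $v$ with
\[
\|v\|_1\le\sqrt h\,\|y\|_2,\qquad\|A^*(y-Av)\|_\infty\le\|y\|_2/\sqrt h.
\]
\end{lemma}

\begin{proof}
Put $\lambda=\|y\|_2/\sqrt h$ and start from $v=0$. While some atom $\omega$ has $\langle A\omega,y-Av\rangle>\lambda$, add $\lambda\omega$ to $v$. Each step lowers $\|y-Av\|_2^2$ by more than $\lambda^2$, so there are at most $h$ steps.
\end{proof}

The second lemma extends (\ref{L}) to all vectors. For $\|Ax\|_2$ in place of $\|Gx\|_\infty$, such transfer principles are known \cite{Oli,LM} and follow from Maurey's sampling method \cite{Pis}. Here the sampling error must be corrected and the correction absorbed. That step was suggested by Kalton's theorem on almost additive functionals \cite{Kal}.

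\begin{lemma}\label{transfer}
Let $A$ be normalized and satisfy (\ref{L}). Put $\eta=20L/N$. Every $k$-sparse $u$ can be written as
\begin{align}\label{cert}
u=Gw_u+g_u,\qquad\|w_u\|_1\le L\|u\|_2,\qquad\|g_u\|_\infty\le\eta\|u\|_2.
\end{align}
In particular, $\|v\|_{(k)}\le\eta\|v\|_1$ for all $v\in\ker A$.
\end{lemma}

\begin{proof}
Assume $\|u\|_2=1$, and set
\[
\Gamma=\max_{\|x\|_1\le1}\big(\langle u,x\rangle-L\|Gx\|_\infty\big)\ge0.
\]
We claim that $\Gamma\le\eta$. Applying (\ref{L}) to an atom gives $L\ge1\ge\Gamma$, so we may assume $N\ge5$. Put $h=\lfloor N/5\rfloor\ge N/10$.

Let $\|x\|_1\le1$, and let $\xi$ be the average of $4h$ independent random atoms, each with mean $x$. Then $y=A(\xi-x)$ has $\E y=0$ and $\E\|y\|_2\le1/(2\sqrt h)$. Apply Lemma \ref{greedy} to each value of $y$ to get a random vector $v$, and let $\bar v=\E v$. Since $\E\|A^*y-Gv\|_\infty\le1/(2h)$, we have
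\[
\|\bar v\|_1\le\frac12,\qquad\|G\bar v\|_\infty\le\frac1{2h},\qquad
\E\|G(\xi-v)\|_\infty\le\|Gx\|_\infty+\frac1{2h}.
\]
The vector $\xi-v$ is $N$-sparse. Thus (\ref{L}) and the definition of $\Gamma$ give
\[
\langle u,x\rangle=\E\langle u,\xi-v\rangle+\langle u,\bar v\rangle
\le L\|Gx\|_\infty+\frac Lh+\frac\Gamma2.
\]
Maximizing over $x$ yields $\Gamma\le2L/h\le\eta$.

By homogeneity, $\langle u,x\rangle\le L\|Gx\|_\infty+\eta\|x\|_1$ for all $x$. The right side is the support function of the compact convex set $\{Gw+g:\|w\|_1\le L,\ \|g\|_\infty\le\eta\}$, so this set contains $u$.
\end{proof}

The third lemma finds a null vector with many large entries. With $\|v\|_2$ on the left it would follow from the width bound of Garnaev and Gluskin \cite{GG}. We need the Euclidean mass to sit on only $k$ coordinates. The proof uses multiplicative updates in the spirit of stochastic localization \cite{Eld}.

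\begin{lemma}\label{walk}
Let $R\ge2$ be an integer with $e^{3R}\le k\le m$ and $n\ge e^{3R}m$. Every $m\times n$ matrix $A$ has a null vector $v\ne0$ with
\[
\|v\|_{(k)}\ge\frac1{40}\sqrt{\frac Rm}\,\|v\|_1.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1}. A potential.

Put $y_0=2/n$ and $y_1=e^Ry_0<1/(16m)$. Define
\[
\varphi(y)=\int_0^y\Big(1+\min\big\{1,R^{-1}\log_+(s/y_0)\big\}\Big)ds,\qquad
\Phi(v)=\sum_j\varphi(|v_j|).
\]
The function $\varphi$ is $2$-Lipschitz. It satisfies $\varphi(y)\ge y$, with equality on $[0,y_0]$, and $\varphi(y)\ge(2-1/R)y\ge3y/2$ for $y\ge y_1$. For $p\ge0$ and $x\in\R$,
\begin{align}\label{second}
\frac{\varphi(p|1+x|)+\varphi(p|1-x|)}2-\varphi(p)\le p\Big(\frac{x^2}R+2(|x|-1)_+\Big).
\end{align}
Indeed, $\varphi(y)-R^{-1}y\log y$ is concave. So for $|x|\le1$ the left side is at most
\[
\frac p{2R}\big((1+x)\log(1+x)+(1-x)\log(1-x)\big)\le\frac{px^2}R.
\]
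The case $|x|>1$ follows from the case $|x|=1$ and the Lipschitz bound.

\textbf{Step 2}. Create one large entry.

Suppose that $v\in\ker A$, $\|v\|_1\ge1$ and $\Phi(v)\le5/4$. Let $p_j=|v_j|$ and $J=\{j:0<p_j\le y_1\}$. From $\Phi(v)\ge\|v\|_1+\frac12\|v_{J^c}\|_1$ we get $\sum_{j\in J}p_j\ge1/2$.

Append the row $(\sign v_j)_{j\in J}$ to the column submatrix $A_J$, and call the result $\tilde A$. Let $S=\diag(\sqrt{p_j})_{j\in J}$, and let $\Pi$ be the orthogonal projection onto the row space of $\tilde AS$. Since $\tr\Pi\le2m$, some $i\in J$ has $\Pi_{ii}\le4mp_i\le1/4$. Define
\[
f_j=\frac{\Pi_{ij}}{2\sqrt{mp_ip_j}},\qquad
\zeta=\frac{S(\Pi-I)e_i}{2\sqrt{mp_i}}=\sum_{j\in J}p_jf_je_j-\frac{e_i}{2\sqrt m}.
\]
Then $\sum_Jp_jf_j^2=\Pi_{ii}/(4mp_i)\le1$ and $\tilde A\zeta=0$. Hence, for every $\theta$, both vectors $v\pm\theta\zeta$ lie in $\ker A$, and $\|v\pm\theta\zeta\|_1\ge\langle\sign v,v\pm\theta\zeta\rangle=\|v\|_1$.

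For any real $f$,
\[
\sum_{r=1}^R4^r(2^{-r}|f|-1)_+\le|f|\sum_{r\ge1:\ 2^r<|f|}2^r\le2f^2.
\]
So there is $\theta\in\{2^{-1},\dots,2^{-R}\}$ with $\sum_Jp_j(\theta|f_j|-1)_+\le2\theta^2/R$. Apply (\ref{second}) to each coordinate in $J$, and use the Lipschitz bound for the term $e_i/(2\sqrt m)$. For one choice of sign, $v'=v\pm\theta\zeta$ satisfies
\begin{align}\label{incr}
\Phi(v')\le\Phi(v)+\frac{5\theta^2}R+\frac\theta{\sqrt m}\le\Phi(v)+\frac{6\theta^2}R,
\end{align}
because $\sqrt m\ge R2^R$. Also $\theta\ge m^{-1/2}$, so
\begin{align}\label{spike}
|v'_i|\ge\frac{\theta(1-\Pi_{ii})}{2\sqrt m}-p_i\ge\frac\theta{4\sqrt m}>y_1.
\end{align}

\textbf{Step 3}. Iterate.

A vertex of $\ker A\cap[-1,1]^n$ has at least $n-m\ge n/2$ entries equal to $\pm1$. After rescaling, it gives a null vector with $\|v\|_1=1$ and $\|v\|_\infty\le y_0$, so $\Phi(v)=1$.

Start there, and repeat Step 2 as long as the sum $\Theta$ of the values $\theta^2$ used so far is at most $R/24$. This is allowed, since (\ref{incr}) gives $\Phi\le1+6\Theta/R$. At the end, $R/24<\Theta\le R/24+1/4$, and so $\|v\|_1\le\Phi(v)\le2$. The number of steps is at most $4^R\Theta\le e^{3R}\le k$.

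An entry larger than $y_1$ is never changed again. By (\ref{spike}), the chosen indices are therefore distinct, and $\|v\|_{(k)}^2\ge\Theta/(16m)>R/(384m)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Assume that $L=L_{k,N}(A)$ is finite. Put $\eta=20L/N$, and fix a decomposition (\ref{cert}) for each $k$-sparse $u$. We proceed in six steps.

\textbf{Step 1}. The term $\sqrt k$.

By averaging over signs, choose $u=\sum_{i\le k}\pm e_i$ with $\|Au\|_2^2\le k$. With $\tau=L/\sqrt k$ we have $\|w_u\|_1\le\tau k$ and $\|g_u\|_\infty\le20\tau$. Thus $\|Aw_u\|_2^2=\langle w_u,u-g_u\rangle\le\tau k(1+20\tau)$, and
\[
k=\langle Au,Aw_u\rangle+\langle u,g_u\rangle\le k\sqrt{\tau(1+20\tau)}+20\tau k.
\]
This forces $\tau\ge1/30$.

It remains to prove $\eta\ge c\sqrt{\Lambda/m}$. Since $\Lambda\le m$, we may assume $\eta\le1/2$.

\textbf{Step 2}. A correlation forced by the rank.

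Let $W$ and $B$ be the matrices with columns $w_{e_i}$ and $g_{e_i}$, so that $I=GW+B$. Let $P$ be the orthogonal projection onto the range of $A^*$, and let $M=\diag(P_{11},\dots,P_{nn})-P$. Then $M$ is symmetric, $\|M\|_{2\to2}\le1$ and $\|M\|_F^2\le m$.

The vector $(I-P)e_i=(1-P_{ii})e_i+Me_i$ lies in $\ker A$. Its inner product with $Be_i$ therefore equals its inner product with $e_i$, which is $1-P_{ii}$. Hence
\[
\langle Be_i,Me_i\rangle=(1-P_{ii})(1-B_{ii})\ge(1-P_{ii})/2.
\]
Let $\omega$ be uniform on the $2n$ atoms. Since $\tr P\le n/2$,
\begin{align}\label{corr}
\E\langle B\omega,M\omega\rangle\ge1/4.
\end{align}

\textbf{Step 3}. Amplify by a difference of Riesz products.

Put $X_j(\omega)=(M\omega)_j$ and $s_j=(\E X_j^2)^{1/2}$. Then $\sum_js_j^2\le m/n$, so $\sum_js_j\le\sqrt m$. With $X_j^\pm=\max\{\pm X_j,0\}$, define
\[
\rho_j^\pm=1+\frac{X_j^\pm-\E X_j^\pm}{s_j},
\]
and set $\rho_j^\pm=1$ if $s_j=0$. By symmetry, $\E X_j^+=\E X_j^-\le s_j/2$. So $\rho_j^\pm$ are probability densities, $\E(\rho_j^\pm)^2\le2$, and $s_j(\rho_j^+-\rho_j^-)=X_j$.

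Fix an integer $1\le d\le k$. Take independent copies $\omega_1,\dots,\omega_d$ of $\omega$, and put
\[
u=\sum_{l=1}^d\omega_l,\qquad
\Psi_j=s_j\Big(\prod_{l=1}^d\rho_j^+(\omega_l)-\prod_{l=1}^d\rho_j^-(\omega_l)\Big).
\]
Independence and (\ref{corr}) give
\begin{align}\label{main}
\E\langle Bu,\Psi\rangle=d\sum_j\E\big[(B\omega)_jX_j(\omega)\big]\ge d/4.
\end{align}

If $s_j>0$, the mean of $\omega$ under the density $\rho_j^\pm$ is $\pm Me_j/(2ns_j)$, whose squared length is $1/(4n)$. Under either product density, $\|u\|_2^2$ therefore has mean at most $d+d^2/(4n)\le2d$. Since $\|g_u\|_\infty\le\eta\|u\|_2$,
\begin{align}\label{bounded}
\E\langle g_u,\Psi\rangle\le2\eta\sqrt{2d}\sum_js_j\le3\eta\sqrt{dm}.
\end{align}

\textbf{Step 4}. Estimate the difference $\Delta=Bu-g_u$.

We have $\Delta=Gw'$ with $w'=w_u-Wu$. Moreover $\|w'\|_1\le2dL$ and $\|\Delta\|_\infty\le2d\eta$, so
\[
\|Aw'\|_2^2=\langle w',\Delta\rangle\le4d^2L\eta\le d^2\eta^2N.
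\]
Put $\kappa=\sqrt{mN}$. Let $Q$ be the spectral projection of $G$ for the eigenvalues above $n/\kappa$. As $\tr G\le n$, we have $\tr Q\le\kappa$. Also
\begin{align}\label{delta}
\|\Delta\|_2\le2d\eta\sqrt n,\qquad
\|(I-Q)\Delta\|_2\le\sqrt{n/\kappa}\,\|Aw'\|_2\le d\eta\sqrt{nN/\kappa}.
\end{align}

Telescoping the two products gives $\Psi=\sum_{l=1}^d\Psi^l$, where
\[
\Psi^l=\diag(\chi_l)M\omega_l,\qquad
\chi_{l,j}=\prod_{r<l}\rho_j^+(\omega_r)\prod_{r>l}\rho_j^-(\omega_r).
\]
The vector $\chi_l$ is independent of $\omega_l$, and $\E\chi_{l,j}^2\le2^d$. Hence $\E\|\Psi^l\|_2^2\le2^dm/n$. Using $\|M\|_{2\to2}\le1$, we also get
\[
\E\|Q\Psi^l\|_2^2=\frac1n\E\|Q\diag(\chi_l)M\|_F^2\le\frac1n\sum_jQ_{jj}\E\chi_{l,j}^2\le\frac{2^d\kappa}n.
\]
Write $\langle\Delta,\Psi^l\rangle=\langle\Delta,Q\Psi^l\rangle+\langle(I-Q)\Delta,\Psi^l\rangle$, apply (\ref{delta}), and sum over $l$. This yields
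\begin{align}\label{error}
\E\langle\Delta,\Psi\rangle\le3d^22^{d/2}\eta\,(mN)^{1/4}.
\end{align}

\textbf{Step 5}. Choose $d$.

Combine (\ref{main}), (\ref{bounded}) and (\ref{error}) with the inequality $d^{3/2}2^{d/2}\le e^d$:
\[
\frac d4\le3\eta\sqrt{dm}\Big(1+e^d(N/m)^{1/4}\Big).
\]
Take $d=\min\{k,1+\lfloor\frac14\log(m/N)\rfloor\}$. The bracket is at most $4$, and $d\ge\Lambda_1/5$, where $\Lambda_1=\min\{k,\log(em/N)\}\ge1$. Thus
\begin{align}\label{first}
\eta\ge\frac1{108}\sqrt{\Lambda_1/m}.
\end{align}

\textbf{Step 6}. Conclusion.

Let $\Lambda_2=\log\min\{k,n/m\}$, so that $\Lambda\le\Lambda_1+\Lambda_2$. If $\Lambda_2<6$, then $\Lambda\le7\Lambda_1$ and (\ref{first}) suffices. Otherwise apply Lemma \ref{walk} with $R=\lfloor\Lambda_2/3\rfloor$. By the last assertion of Lemma \ref{transfer}, $\eta\ge c\sqrt{\Lambda_2/m}$. Together with (\ref{first}), this gives $\eta\ge c\sqrt{\Lambda/m}$.
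\end{proof}

\begin{remark}\label{optimal}\rm
In Theorem \ref{lower}, suppose that $k\ge(n/N)^{1/a}$ with $a\ge1$, and that $m\le C'N\log(en/N)$. Then $\Lambda\ge a^{-1}\log(en/N)$, so (\ref{tsap}) forces
\[
D\ge c\sqrt{N/(aC')}.
\]
The matrices in \cite[Theorem 3.5]{CL} become normalized after division by $\sqrt2$, which doubles $D$. So in this range their constant has the optimal order, even when $k$ is far smaller than $|T^c|$.
\end{remark}

\subsection{Matrix Case}

Let $n_1\le n_2$ and $\A:\R^{n_1\times n_2}\to\R^m$. The atoms are now the rank-one matrices of Frobenius norm one. We call $\A$ normalized if $\|\A(\omega)\|_2\le1$ for every atom $\omega$.

Replace sparsity by rank, $l_p$ norms by Schatten norms, and $G$ by $\A^*\A$. Definition \ref{def}, with $T$ indexing singular values and $N=k+|T^c|$, becomes the rank property of \cite[Definition 2.9]{CL}. We define $L_{k,N}(\A)$ by (\ref{L}), and Proposition \ref{reform} is unchanged.

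\begin{theorem}\label{matrixlower}
Let $1\le k\le N\le n_1\le n_2$ and $m\le n_1n_2/2$. Every normalized $\A$ satisfies
\[
L_{k,N}(\A)\ge\max\Big\{\frac{\sqrt k}{30},\ \frac N{80}\sqrt{\frac{n_2}m}\Big\}.
\]
\end{theorem}

\begin{proof}
The unit ball of $S_1$ is the convex hull of the atoms, its dual norm is that of $S_\infty$, and a combination of $h$ atoms has rank at most $h$. The proofs of Lemmas \ref{greedy} and \ref{transfer} therefore apply as written. So does Step 1 of the preceding proof, with $u=\sum_{i\le k}\pm E_{ii}$, where $E_{ij}$ are the matrix units. This gives the first bound.

For the second, assume that $L=L_{k,N}(\A)$ is finite. Then $\A$ is injective on the matrices supported in one row, so $m\ge n_2$. Let $P$ be the orthogonal projection onto the range of $\A^*$. Some matrix unit $E$ has $\|PE\|_F^2\le m/(n_1n_2)\le1/2$. The matrix $V=E-PE$ lies in $\ker\A$ and satisfies
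\[
\|V\|_{(k)}\ge\langle V,E\rangle\ge\frac12,\qquad
\|V\|_{S_1}\le1+\sqrt{n_1}\|PE\|_F\le2\sqrt{m/n_2}.
\]
Lemma \ref{transfer} now gives $20L/N\ge\frac14\sqrt{n_2/m}$.
\end{proof}

The estimate for $V$ is a known Gelfand width bound for Schatten classes (see \cite{HPV}). Lemma \ref{transfer} turns it into a statement about noise on matrices of rank at most $N$.

\section{Restricted Isometry Property and Matching Constructions}\label{s3}

Recall that $\delta_s$ is the least $\delta$ such that $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $s$-sparse $x$. For a linear map, sparsity is again replaced by rank.

\subsection{A small isometry constant gives a small noise constant}

The usual block argument gives the following bound when the dependence on $\delta$ is kept.

\begin{theorem}\label{rip}
Let $k\le N$ and $\delta=\delta_{2N}\le1/4$.
\begin{itemize}
\item[(1)] In both the vector and the matrix case, (\ref{tsap}) holds with $D=\sqrt k+4\delta\sqrt N$ and $\beta=2\delta\sqrt{k/N}$.
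\item[(2)] In the vector case, if the columns are unit vectors and $|\langle a_i,a_j\rangle|\le\mu$ for $i\ne j$, then (\ref{tsap}) also holds with $D=\sqrt k\,(1+2N\mu)$ and $\beta=2k\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
Split $x=x^0+x^1+\cdots$ into blocks of $N$ entries, or singular values, in decreasing order of magnitude. Since $\|x^1\|_2\le\|x^0\|_2$ and $\|x^{j+1}\|_2\le\|x^j\|_1/\sqrt N$,
\[
H:=\sum_j\|x^j\|_2\le2\|x\|_{(N)}+\sigma_N(x)_1/\sqrt N.
\]
For an $N$-sparse unit vector $u$, polarization gives $|\langle u,(I-G)x^j\rangle|\le\delta\|x^j\|_2$. Hence, for every $k\le N$,
\[
\|x\|_{(k)}\le\sqrt k\|Gx\|_\infty+\delta H.
\]
Taking $k=N$ shows that $H\le4\sqrt N\|Gx\|_\infty+2\sigma_N(x)_1/\sqrt N$. Substituting this back and using Proposition \ref{reform} proves (1).

The resulting inequality for $k=N$ gives
\[
\|x\|_1\le\sqrt N\|x\|_{(N)}+\sigma_N(x)_1\le2N\|Gx\|_\infty+2\sigma_N(x)_1.
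\]
Part (2) follows by inserting this in $\|x\|_{(k)}\le\sqrt k\|x\|_\infty\le\sqrt k(\|Gx\|_\infty+\mu\|x\|_1)$.
\end{proof}

\subsection{The lower bounds are attained}

Let $D_*$ be the infimum of the constants $D$ for which some normalized matrix, or linear map, of the given size satisfies (\ref{tsap}) with $\beta=1/2$. The next theorem answers Questions \ref{q1} and \ref{q2} in the stated ranges.

\begin{theorem}\label{sharp}
There is an absolute constant $C_0$ such that the following hold for $1\le k\le N$.
\begin{itemize}
\item[(1)] In the vector case, let $a\ge1$, $m\ge C_0N\log(en/N)$ and $2m\le n\le(km/N)^a$. Up to factors depending only on $a$,
\[
D_*\asymp\sqrt k+N\sqrt{\frac{\min\{k,\log(en/N)\}}m}.
\]
\item[(2)] In the matrix case, let $n_1\le n_2$ and $C_0Nn_2\le m\le n_1n_2/2$. Up to absolute factors,
\[
D_*\asymp\sqrt k+N\sqrt{n_2/m}.
\]
\end{itemize}
\end{theorem}

For small $k$ we need coherence of order $m^{-1/2}$ together with restricted isometry far beyond order $\sqrt m$. Polynomial phases are a classical source of incoherent vectors. We sample them at random and use a halving argument of the kind developed for matrices with independent columns (compare \cite{ALPT}).

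\begin{lemma}\label{weil}
Let $0<\alpha\le1$, and let $n$ be sufficiently large in terms of $\alpha$. If $Nn^\alpha\le m\le n$, there is an $m\times n$ matrix with unit columns such that $\delta_{2N}\le1/4$ and $|\langle a_i,a_j\rangle|\le C/(\alpha\sqrt m)$ for $i\ne j$.
\end{lemma}

\begin{proof}
Choose a prime $p\in[m/4,m/2]$ and put $h=\lceil16/\alpha\rceil$. For large $n$ we have $p>2h$. Let $F_1,\dots,F_n$ be independent uniform polynomials of degree less than $2h$ over $\mathbb F_p$, and put
\[
a_j=p^{-1/2}\big(e^{2\pi\mathrm iF_j(\xi)/p}\big)_{\xi\in\mathbb F_p}\in\mathbb C^p=\R^{2p}\subset\R^m.
\]
Weil's bound \cite{Weil} states that $|\sum_\xi e^{2\pi\mathrm iF(\xi)/p}|\le(\deg F-1)\sqrt p$ if $1\le\deg F<p$. Except with probability at most $n^2p^{1-2h}=o(1)$, no difference $F_i-F_j$ with $i\ne j$ is constant. In that case $|\langle a_i,a_j\rangle|\le4h/\sqrt m$.

The values of $F_j$ are uniform and $2h$-wise independent. Fix a unit vector $y$ and expand the $2h$-th absolute moment of its complex inner product with $a_j$. Only terms whose two $h$-tuples of indices agree up to order survive. Thus $\E|\langle y,a_j\rangle|^{2h}\le h!\,p^{-h}$. With $\tau=n^{\alpha/4}/\sqrt m$, this gives
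\[
\mathbb P(|\langle y,a_j\rangle|>\tau)\le(4h)^hn^{-8}\le n^{-7}.
\]

For a set $I$ of size $d\ge1$, condition on the columns in $I$. The unit sphere of their span has a $\tau$-net of size at most $(1+2/\tau)^d\le n^d$. Take a union bound over $I$, the net, and all sets of $\lceil d/2\rceil$ other columns. The total probability is at most $\sum_{d\ge1}n^{2d}n^{-6\lceil d/2\rceil}=o(1)$. We may therefore fix an incoherent realization with the following property: for every nonempty $I$ and every $y$ in the span of the columns in $I$,
\begin{align}\label{few}
\#\{j\notin I:|\langle y,a_j\rangle|>2\tau\|y\|_2\}<|I|/2.
\end{align}

Write $\delta=\delta_{2N}$. Let $x,x'$ be nonzero, $2N$-sparse and disjointly supported. By (\ref{few}),
\[
|\langle Ax,Ax'\rangle|\le2\tau\sqrt{2N(1+\delta)}\,\|x\|_2\|x'\|_2+|\langle Ax'',Ax\rangle|,
\]
where $x''$ is the restriction of $x'$ to fewer than $\|x\|_0/2$ coordinates. Repeat with the pair $(x'',x)$. The support of the first member is at least halved each time, so the process ends within $\log_2(4N)$ rounds. Hence
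\[
|\langle Ax,Ax'\rangle|\le2\tau\sqrt{2N(1+\delta)}\log_2(4N)\,\|x\|_2\|x'\|_2.
\]
For a uniformly random set $I$, we have $\|Ax\|_2^2-\|x\|_2^2=4\E\langle Ax_I,Ax_{I^c}\rangle$ and $\|x_I\|_2\|x_{I^c}\|_2\le\|x\|_2^2/2$. Since $\tau\sqrt N\le n^{-\alpha/4}$, it follows that
\[
\delta/\sqrt{1+\delta}\le6n^{-\alpha/4}\log_2(4n).
\]
So $\delta\le1/4$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The lower bounds follow from Theorems \ref{lower} and \ref{matrixlower}. In (1) we use $\log(en/N)\le a\log(ekm/N)$.

For the upper bounds, let $Z$ have $m$ rows and independent uniform entries $\pm m^{-1/2}$. The matrix deviation inequality \cite[Theorem 9.1.1]{Ver} states that for any subset $U$ of the unit sphere,
\[
\E\sup_{x\in U}\big|\|Zx\|_2-1\big|\le Cm^{-1/2}\,\E\sup_{x\in U}|\langle g,x\rangle|,
\]
where $g$ is standard Gaussian. The last expectation is at most $C\sqrt{N\log(en/N)}$ for $2N$-sparse vectors, and at most $C\sqrt{Nn_2}$ for matrices of rank at most $2N$. If $C_0$ is large, there are thus realizations with
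\[
\delta_{2N}\le C\sqrt{N\log(en/N)/m}\le\tfrac14,\qquad\text{respectively}\qquad
\delta_{2N}\le C\sqrt{Nn_2/m}\le\tfrac14.
\]

In the matrix case, apply Theorem \ref{rip}(1) and then divide the map by $\sqrt{5/4}$ to normalize it. This multiplies $D$ by $5/4$ and proves (2).

In the vector case the columns are already unit vectors, and Theorem \ref{rip}(1) gives
\[
D_*\le\sqrt k+CN\sqrt{\log(en/N)/m}.
\]
This suffices if $k\ge\log(en/N)$, or if $n$ is bounded in terms of $a$. Otherwise $m/N\ge n^{1/a}/\log(en)\ge n^{1/(2a)}$. Apply Theorem \ref{rip}(2) to the matrix of Lemma \ref{weil} with $\alpha=1/(2a)$. We obtain $D\le\sqrt k+CaN\sqrt{k/m}$, and $\beta\le Ca\,n^{-1/(4a)}\log(en)\le1/2$ for large $n$.
\end{proof}

\subsection{Gaussian matrices keep the logarithm}

The saving for small $k$ in Theorem \ref{sharp}(1) is not available to Gaussian matrices.

\begin{theorem}\label{gauss}
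There are absolute constants $c,C$ with the following property. Let $C\le N\le n$ and $m\ge C\log n$, and let $A$ have independent $\mathcal N(0,1/m)$ entries. With probability at least $0.9$, for all $1\le k\le N$,
\[
L_{k,N}(A)\ge L_{1,N}(A)\ge cN\sqrt{\log(en/N)/m}.
\]
\end{theorem}

\begin{proof}
For $j\ge2$ write $a_j=\gamma_ja_1/\|a_1\|_2+b_j$ with $b_j\perp a_1$. The $\gamma_j$ are independent $\mathcal N(0,1/m)$ variables, and they are independent of $a_1$ and $B=(b_j)_{j\ge2}$.

Put $d=\lfloor N/3\rfloor$. Choose $d$ disjoint groups in $\{2,\dots,n\}$, each of size $\lfloor(n-1)/d\rfloor\ge n/N$. In each group select the index maximizing $|\gamma_j|$. Put $u_j=\sign\gamma_j$ at the selected indices and $u_j=0$ elsewhere.

The group maxima are independent of each other and, by symmetry, of $u$. They have a common mean $\tau\ge c\sqrt{\log(en/N)/m}$, and variance at most $1/m$ by the Gaussian Poincar\'e inequality. Also $\E\|Bu\|_2^2\le d$. By Chebyshev's inequality, Markov's inequality and the $\chi^2$ tail bound, with probability at least $0.97$,
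\[
\langle u,\gamma\rangle\ge d\tau/2,\qquad\|Bu\|_2\le10\sqrt d,\qquad\max_j\|a_j\|_2\le2.
\]

Whenever $\|Bu\|_2\le10\sqrt d$ and $B/2$ is normalized, apply Lemma \ref{greedy} to $B/2$ with $y=Bu$ and $h=\lfloor10^{-8}d\rfloor$. After rescaling we get an $h$-sparse vector $v$, depending only on $(B,u)$, with
\[
\|v\|_1\le10^{-3}d,\qquad\|B^*B(u-v)\|_\infty\le20\sqrt{d/h}\le C.
\]
Otherwise put $v=0$. Given $(B,u)$, each $|\gamma_j|$ has mean at most $\tau$. So $|\langle v,\gamma\rangle|\le d\tau/4$ except with probability at most $0.004$.

When all these events hold, put
\[
x=u-v-\frac{\langle u-v,\gamma\rangle}{\|a_1\|_2}\,e_1.
\]
This vector is $N$-sparse and $|x_1|\ge d\tau/8$. Since $Ax=B(u-v)$ is orthogonal to $a_1$, we have $\|A^*Ax\|_\infty=\|B^*B(u-v)\|_\infty\le C$.
\end{proof}

\begin{remark}\rm
Suppose that an estimator has sup-norm error at most $C'\|A^*z\|_\infty$ for all $N$-sparse signals and all $z$. By Remark \ref{decoder}, $L_{1,N}(A)\le C'$. On the event of Theorem \ref{gauss} this requires $m\ge(c/C')^2N^2\log(en/N)$. This is the order conjectured in \cite[after Theorem 2]{CLTZ}, for their estimation problem (Problem 2 there).
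\end{remark}

\section{Conclusions and Discussion}\label{s4}

In the ranges of Theorem \ref{sharp}, the best noise constant in (\ref{tsap}) is now known up to constant factors. Within those ranges, a constant $D=O(\sqrt k)$ is attainable exactly when $m$ is at least of order $N^2\min\{1,\log(en/N)/k\}$ for vectors, and $N^2n_2/k$ for matrices. Removing $|T^c|$ from the constant thus takes a number of measurements that is quadratic in $k+|T^c|$. At $m\asymp Nn_2$ in the matrix case, and in the range of Remark \ref{optimal} for vectors, the order $\sqrt N$ of Chen and Li is the best possible.

Some upper bound on $n$ is needed in Theorem \ref{sharp}(1). Alon \cite{Alon} proved that an $n\times n$ matrix with diagonal entries at least $1/2$, and other entries at most $\eta$ in magnitude, has rank at least $c\log n/(\eta^2\log(1/\eta))$ if $1/(2\sqrt n)\le\eta<1/4$. Applied to $GW=I-B$ in the proof of Theorem \ref{lower}, this shows that $L_{1,N}(A)\sqrt m/N\to\infty$ when $m\to\infty$ and $\log n/\log m\to\infty$.

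For $n$ polynomial in $m$, Theorem \ref{sharp}(1) leaves out the case in which both $k$ and $m/N$ are $n^{o(1)}$. Provided that $C_0N\log(en/N)\le m\le n/2$, our upper and lower bounds there differ by a factor of at most $C\sqrt{\log(en/N)}$. We have not closed this gap, and we expect the lower bound to improve as follows.

\begin{conjecture}
Theorem \ref{lower} holds with $\Lambda=\min\{k,\log(en/N)\}$.
\end{conjecture}

\end{document}
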